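# Confidence Regions for Binary Classification from Gaussian White Noise, for Every Model Class and Every Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence region for the regression function of binary classification must cover every model of a given class, and it should be small when the true model is simple. The achievable sizes have been studied in depth for Gaussian white noise, but for binary labels only class by class. We show that the Gaussian answer carries over to all classes at once. Take any known input distribution, any model class and any separable metric. If a region in white noise of variance $1/t$ has radius $r(\theta)$ at each true model $\theta$, then $O(t\log^2t)$ labels give a region of radius $2r(\theta)$. No smoothness, entropy or dimension condition is needed, although in general no number of labels can simulate white noise. For the $L_2$ metric, and every other Hilbertian metric, the logarithms disappear. If the class probabilities are bounded away from zero and one, the converse also holds for these metrics, so the two experiments admit the same adaptive regions up to constants. When the input distribution is unknown, $n$ labels and $O(n^2)$ unlabeled inputs yield exact distribution-free coverage with exponential shrinkage, and the quadratic order is necessary. The main tool is that the joint law of two posterior draws depends on a label channel only through its Fisher information.

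## 1. Introduction

In binary classification, the regression function gives the probability of each label at every input. A confidence region for it is a set of models that the data have not ruled out. Coverage is easy to obtain with a large set, so the basic question is how small a valid region can be.

Tamás and Csáji [19] construct regions with exact, distribution-free coverage for abstract model classes. They prove exponential shrinkage in a parameter metric, assuming finite pseudo-dimension and an inverse Lipschitz parameterization. Their bound is the same for all true models, and it is not compared with a lower bound. This leaves open which sizes are possible for a general class and metric, and how far the size can adapt to the truth.

For Gaussian observations these questions have a rich theory [2, 5, 9, 14, 17]. For binary labels, separate constructions have been developed for particular classes. Robins and van der Vaart [17] treat regression with a known input distribution. Mukherjee and Sen [15] treat Besov classes with an unknown smooth input density, and Aronow and Lopatto [1] recently replaced its smoothness by upper and lower bounds.

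There are two standard ways of comparing experiments, and neither settles the question. Asymptotic equivalence [7, 10] simulates one experiment from the other. It needs smoothness [8], and we show that it fails completely on general classes. The less noisy order of information theory [11, 13] compares tests and mean squared errors. A confidence region, however, must exclude all distant models simultaneously, at a scale chosen from the data, in a metric that may have no quadratic structure.

In this paper we prove the following.

- Every Gaussian confidence region, for any class and metric, has a counterpart for binary labels. The cost is a factor of two in radius and a squared logarithm in sample size (Theorem 4.3).
- For Hilbertian metrics the transfer costs only constants. If the class probabilities stay away from zero and one, it works in both directions (Theorem 5.1), and a converse with one logarithm holds for $L_p$ metrics (Theorem 5.2).
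- With unlabeled inputs, the regions can be made exact and distribution-free (Theorem 6.1).

Our approach is to compare only the joint law of two posterior draws. This law determines the attainable radii, and it can be nearly identical for very different experiments. The replacement argument we use is Lindeberg's. The role of Fisher information resembles channel universality in low-rank estimation [12], and our matching of moments at Chebyshev nodes is related to the lower bound technique of [20].

## 2. Binary Classification and White Noise

Let $Q$ be a distribution on a measurable input space $\mathbb X$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(Q)$. Procedures may depend on $Q$ until Section 6. We make two assumptions throughout.

**A1.** *The model class consists of measurable functions $f_\theta:\mathbb X\to[-1,1]$, $\theta\in\Theta$.*

**A2.** *$(\Theta,\Delta)$ is a separable pseudo-metric space.*

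No relation between $\Delta$ and the functions is assumed. We write $B(\theta,\varepsilon)$ for the closed $\Delta$-ball.

In the *classification experiment* $\mathsf B_n$ we observe $n$ i.i.d. pairs with $X_i\sim Q$, $Y_i\in\{-1,1\}$ and $\mathbb E[Y_i\mid X_i]=f_\theta(X_i)$. In the *white noise experiment* $\mathsf G_t$ we observe
$$W(h)=\langle f_\theta,h\rangle+t^{-1/2}\xi(h),\qquad h\in L_2(Q),$$
where $\xi$ is an isonormal Gaussian process. Each experiment is dominated by its law for the zero function.

A *region* is a subset $C\subseteq\Theta$ that depends on the data and on auxiliary randomness, with $\{\theta\in C\}$ measurable for each $\theta$. Lower bounds on probabilities refer to inner probability where needed.

**Definition 2.1** (attainable profile). A function $r:\Theta\to[0,\infty)$ is *attainable* in an experiment if some region satisfies
$$\mathbb P_\theta\big(\theta\in C\subseteq B(\theta,r(\theta))\big)\ge 3/4\qquad\text{for all }\theta\in\Theta. \tag{1}$$

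Constant profiles describe minimax accuracy, and non-constant ones describe adaptation. Majority voting improves the level $3/4$ without changing $r$.

White noise regions cannot be transferred by simulating their input. Let $\Phi$ be the standard normal distribution function.

**Proposition 2.2.** *For all $n$, $t$ and $\eta>0$, there are a distribution $Q$ and a finite class with the following property. For every randomization of $\mathsf B_n$, there is a $\theta$ at which its output has total variation distance at least $2\Phi(\sqrt{t/(2\pi)})-1-\eta$ from $\mathsf G_t$.*

The bound is close to one for large $t$, whatever the value of $n$. All proofs are in the appendices.

## 3. Resampling from the Posterior

All priors in this paper have finite support.

**Definition 3.1** (compatibility and pair law). Models $\theta,\theta'$ are *$r$-compatible* if $\Delta(\theta,\theta')\le\min\{r(\theta),r(\theta')\}$. A set is $r$-compatible if all its pairs are. Given a prior and an experiment, draw $\theta$ from the prior, generate data, and draw $\theta'$ from the posterior $\nu$. The law $\mathbb E[\nu\otimes\nu]$ of $(\theta,\theta')$ is the *pair law*.

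If $r$ is attainable, then incompatible pairs are rare.

**Lemma 3.2.** *Let $\Theta_0\subseteq\Theta$ be finite.*

*(a) If $r$ is attainable, then from $\ell$ independent copies of the experiment one can select an $r$-compatible set $S\subseteq\Theta_0$ with $\mathbb P_\theta(\theta\notin S)\le e^{-\ell/8}$ for all $\theta\in\Theta_0$.*

*(b) If, under a prior on $\Theta_0$, an $r$-compatible set selected from the data misses $\theta$ with probability at most $\delta$, then the pair law gives mass at most $2\delta$ to incompatible pairs.*

Conversely, if incompatible pairs are rare, the following algorithm gives a good region on average over the prior.

> **Algorithm 1** (Resampled Ball)
>
> 1. Draw $\theta_1,\dots,\theta_9$ independently from the posterior.
> 2. Let $\hat\theta$ be a draw with the smallest value of $r$.
> 3. Return $B(\hat\theta,r(\hat\theta))$.

The minimax theorem then removes the prior.

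**Lemma 3.3.** *Let $\mathsf E$ be a dominated experiment. Suppose that for every prior there is an experiment $\mathsf E'$ on its support such that*

*(i) some randomization of $\mathsf E$ is within total variation $1/20$ of $\mathsf E'$ at every point of the support;*

*(ii) the pair law of $\mathsf E'$ gives mass at most $1/90$ to $r$-incompatible pairs.*

*Then $2r$ is attainable in $\mathsf E$.*

## 4. Arbitrary Metrics

### 4.1. Label Channels

A *channel* is a finite list of probabilities $w_j$, summing to one, and amplitudes $a_j\in[0,1/2]$. One use of it draws $X\sim Q$ and, independently, an index $j$ with probability $w_j$. It reveals $X$, $j$ and a sign $Y$ with conditional mean $a_jf_\theta(X)$. Its Fisher information about the value $u=f_\theta(X)$ is
$$I(u)=\sum_j\frac{w_ja_j^2}{1-a_j^2u^2},\qquad |u|\le1.$$

**Lemma 4.1.** *Let two channels have information functions $I$ and $I'$. For every prior, the pair laws of $N$ independent uses of them are within total variation $\frac N2\|I-I'\|_\infty$.*

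White noise is a limit of many very noisy labels. An ordinary sample can be viewed as a few informative labels among many blank ones. These two kinds of channel can have almost the same information function.

**Lemma 4.2.** *Let $k$ be a positive integer and $0<2\rho\le\sin(\pi/(2k))$. There are two channels such that*

*(i) every amplitude of the first is at least $\rho$;*

*(ii) the second has a nonzero amplitude with probability at most $4k^2\rho^2$;*

*(iii) $\|I-I'\|_\infty\le\frac43k\rho^2\,4^{-k}$.*

### 4.2. The Transfer Theorem

The cost in (ii) is quadratic in $k$, while the error in (iii) is exponentially small. This leads to our main result.

**Theorem 4.3.** *Assume A1 and A2, and let $t\ge1$. If $r$ is attainable in $\mathsf G_t$, then $2r$ is attainable in $\mathsf B_n$ whenever*
$$n\ \ge\ n_0(t):=\big\lceil 4000\,t\,\lceil\log_2(6400\,t)\rceil^2\big\rceil .$$

The sample size does not depend on the class, the metric, the profile or the input distribution. For example, $\Delta$ may be a supremum norm, a distance between decision boundaries, or a distance between the weights of neural networks modulo their symmetries. The theorem also covers arbitrary responses in $[-1,1]$, since they can be rounded to signs without changing their conditional mean.

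## 5. Hilbertian and $L_p$ Metrics

### 5.1. Equivalence up to Constants

We call $\Delta$ *Hilbertian* if $\Delta(\theta,\theta')=\|h_\theta-h_{\theta'}\|$ for some map $\theta\mapsto h_\theta$ into a Hilbert space. The map need not be linear or continuous in $f_\theta$. Examples are the $L_2(Q)$ distance, the Euclidean distance between parameters, and the distance induced by any real functional.

**Theorem 5.1.** *There is an absolute constant $K$ such that the following hold under A1 and A2 for every Hilbertian $\Delta$.*

*(a) If $r$ is attainable in $\mathsf G_t$, then $Kr$ is attainable in $\mathsf B_n$ for $n\ge Kt$.*

*(b) If $|f_\theta|\le b<1$ for all $\theta$ and $r$ is attainable in $\mathsf B_n$, then $Kr$ is attainable in $\mathsf G_t$ for $t\ge Kn/(1-b^2)$.*

The proof starts from a variance comparison of the less noisy type. Hypercontractivity and a maximal inequality then handle all scales of the radius at once, without a union bound.

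There is also a converse for a wider family of metrics.

**Theorem 5.2.** *Assume A1, A2 and $|f_\theta|\le b<1$. Let $\Delta(\theta,\theta')=\|h_\theta-h_{\theta'}\|_{L_p(\mu)}$, where $1\le p<\infty$, $\mu$ is a probability measure, and the $h_\theta$ are measurable functions with values in $[0,1]$. If $r$ is attainable in $\mathsf B_n$ and $r\ge\varepsilon$ for some $\varepsilon\in(0,1/2]$, then $2160\,r$ is attainable in $\mathsf G_t$ for*
$$t\ \ge\ \lceil8p\log(1/\varepsilon)\rceil\,n/(1-b^2).$$

Up to a factor $e$ in the radius, this includes the supremum over $M\ge3$ points, by taking $p=\log M$.

### 5.2. Examples

*Dictionaries.* Let $f_\theta=\sum_j\theta_je_j$ for any orthonormal system in $L_2(Q)$. Then $\mathsf G_t$ is the Gaussian sequence model. A confidence ball for that model with coverage $7/8$ and expected radius $\bar r(\theta)$ makes $16\bar r$ attainable, by Markov's inequality. Hence the rates of constructions such as [2, 5, 9] hold for binary labels, with no conditions on the $e_j$. Gaussian lower bounds on attainable profiles transfer as well, on every class with $|f_\theta|\le b<1$.

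*Invariance.* Consider two classes indexed by $\Theta$, possibly on different input spaces, both bounded by $b<1$. If their pairwise $L_2$ distances agree, their white noise experiments are equivalent. By Theorem 5.1, they have the same attainable profiles in every Hilbertian metric, up to constants in radius and sample size. Their combinatorial dimensions play no role.

*Gaussian width.* Let $\mathcal H\subset L_2(Q)$ be countable, with $\omega=\mathbb E\sup_{h\in\mathcal H}|\xi(h)|<\infty$. The region $\{\theta:\sup_h|W(h)-\langle f_\theta,h\rangle|\le4\omega/\sqrt t\}$ attains
$$r(\theta)=\sup\Big\{\Delta(\theta,\theta'):\ \sup_{h\in\mathcal H}|\langle f_\theta-f_{\theta'},h\rangle|\le8\omega/\sqrt t\Big\},$$
provided this is finite. Theorem 4.3 transfers this local radius to binary labels for every metric. Here the underlying problem is uniform mean estimation, for which Gaussian width bounds were obtained by generic chaining in [4].

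## 6. Exact Distribution-Free Regions

We now drop the knowledge of $Q$. Let $x_1,\dots,x_N$ be an arbitrary pool of inputs, with empirical distribution $Q_N$. We choose $n$ indices uniformly without replacement and observe one independent label at each, with mean $f_{\theta^*}(x_i)$.

**Theorem 6.1.** *Assume A1, A2 and $N\ge8n^2$. Let $r$ be attainable in $\mathsf G_t$ with $Q=Q_N$ and $t\ge1$. Put $(\bar r,n_0)=(2r,n_0(t))$, or $(\bar r,n_0)=(Kr,\lceil Kt\rceil)$ if $\Delta$ is Hilbertian. For every $\gamma\in(0,1)$ there is a region $\widehat\Theta$ such that, for all $\theta^*\in\Theta$,*
$$\mathbb P(\theta^*\in\widehat\Theta)=\gamma,\qquad
\mathbb P\big(\widehat\Theta\subseteq B(\theta^*,\bar r(\theta^*))\big)\ge1-\frac{e^{-\lfloor n/n_0\rfloor/32}}{1-\gamma}.$$

An i.i.d. sample with $n$ labeled and $N-n$ unlabeled points has this form, conditionally on the unordered pool. Subject to the usual measurability in the pool, coverage is therefore exact for every input distribution. The metric and the profile may depend on the pool.

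A version of Barber's construction [3] shows that the pool size has the right order.

**Proposition 6.2.** *Take $N$ distinct inputs, the class $\{0\}\cup\{-1,1\}^N$, and the $L_2(Q_N)$ metric. A profile with $r(0)=0$ is attainable in $\mathsf G_t$ for $t=100\sqrt N$. Yet even if all $N$ inputs are labeled, every region with coverage at least $\gamma$ contains, under $\theta^*=0$, a model at distance one with probability at least $\gamma$.*

Thus $8n^2$ cannot be replaced by $o(n^2)$ in Theorem 6.1.

## 7. Discussion

We reduced the question of how small a confidence region for binary classification can be to the same question for white noise. Upper bounds transfer for every class and metric. In $L_2$, with class probabilities away from zero and one, the two questions are equivalent up to constants, including all possibilities of adaptation.

The results have three limitations. First, they assert existence through the minimax theorem, and they do not give efficient algorithms. Second, they need a known input distribution or unlabeled inputs. This is unavoidable in general, although not for special classes [1]. Third, for a general metric we do not know whether the logarithms in Theorem 4.3 are necessary, or whether its converse holds.

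## Appendix A: Proofs of Lemma 3.2 and Lemma 3.3

*Proof of Lemma 3.2.* (a) Let $E_\theta$ be an event of $\mathbb P_\theta$-probability at least $3/4$ on which the inclusions in (1) hold. Let $S$ consist of those $\theta\in\Theta_0$ for which $E_\theta$ occurs in more than half of the copies.

For $\theta,\theta'\in S$, both events occur in some copy. The region of that copy contains both models and lies in both balls, so the models are compatible. Hoeffding's inequality gives $\mathbb P_\theta(\theta\notin S)\le e^{-\ell/8}$.

(b) Draw $\theta'$ independently of the randomness used to select $S$, given the data. Then $(\theta',S)$ and $(\theta,S)$ have the same law. Hence both models lie in $S$ with probability at least $1-2\delta$. ∎

*Proof of Lemma 3.3.* Fix a prior and run Algorithm 1 in $\mathsf E'$. The true model $\theta$ and the nine draws are exchangeable. Some draw is incompatible with $\theta$ with probability at most $9/90$. The value $r(\theta)$ is strictly smaller than all nine other values with probability at most $1/10$.

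Now run the algorithm on data simulated from $\mathsf E$. With probability at least $1-\frac1{10}-\frac1{10}-\frac1{20}=\frac34$,
$$\Delta(\theta,\hat\theta)\le r(\hat\theta)\le r(\theta). \tag{2}$$

Let $\Theta_\infty$ be a countable dense subset of $\Theta$, and use the compact metrizable decision space $[0,\infty]^{\Theta_\infty}$. Call a decision $D$ *correct* for $\theta$ if
$$\Delta(c,\theta)\le D(c)\le\Delta(c,\theta)+2r(\theta)\qquad\text{for all }c\in\Theta_\infty .$$
The correct decisions form a closed set, so the associated zero-one loss is lower semicontinuous. Under (2), the decision $D(c)=\Delta(c,\hat\theta)+r(\hat\theta)$ is correct. Hence every Bayes risk is at most $1/4$. By Theorem E.1, a single rule is correct with probability at least $3/4$ under every $\theta$.

Put $C=\bigcap_{c}B(c,D(c))$. If $D$ is correct, then $\theta\in C$, and every $\theta'\in C$ satisfies
$$\Delta(\theta',\theta)\le D(c)+\Delta(c,\theta)\le2\Delta(c,\theta)+2r(\theta).$$
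Letting $c\to\theta$ gives $C\subseteq B(\theta,2r(\theta))$. ∎

## Appendix B: Proof of Theorem 4.3

*Proof of Lemma 4.1.* Consider one use of a channel under a prior $\nu$, and put $\bar f=\sum_\theta\nu(\theta)f_\theta$. Relative to $Q$, the weights $w_j$ and a fair sign, the observation has density $1+ya_jf_\theta(x)$. The pair law is therefore $\nu(\theta)\nu(\theta')$ times the integral of
$$\frac{(1+ya_jf_\theta)(1+ya_jf_{\theta'})}{1+ya_j\bar f}
=1+ya_j(f_\theta+f_{\theta'}-\bar f)+\frac{a_j^2(f_\theta-\bar f)(f_{\theta'}-\bar f)}{1+ya_j\bar f}.$$
Averaging over $y$, $j$ and $x$, we find that the pair law equals
$$\nu(\theta)\nu(\theta')\Big[1+\int(f_\theta-\bar f)(f_{\theta'}-\bar f)\,I(\bar f)\,dQ\Big]. \tag{3}$$
By Cauchy–Schwarz, $\sum_\theta\nu(\theta)|f_\theta-\bar f|\le1$ pointwise. So replacing $I$ by $I'$ changes (3) by at most $\frac12\|I-I'\|_\infty$ in total variation.

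For $N$ uses, replace the channels one at a time. At each step, condition on the other $N-1$ observations. Their law is unaffected by the replacement. Given them, the pair law is (3), with $\nu$ equal to their posterior. The triangle inequality completes the proof. ∎

*Proof of Lemma 4.2.* Differentiating twice the logarithm of $\prod_{j=0}^{k-1}\sin(\alpha+j\pi/k)=2^{1-k}\sin k\alpha$ gives
$$\sum_{j=0}^{k-1}\frac1{\sin^2(\alpha+j\pi/k)}=\frac{k^2}{\sin^2k\alpha},\qquad0<\alpha<\pi/k. \tag{4}$$
Put $\alpha_0=\arcsin2\rho$, $\alpha_1=\pi/(2k)$ and $\kappa=\sin^2k\alpha_0\le4k^2\rho^2$. For $\alpha\in\{\alpha_0,\alpha_1\}$ and $0\le j<k$, define
$$a_j=\tfrac12\sin(\alpha+j\pi/k),\qquad w_j=\frac{\kappa}{k^2\sin^2(\alpha+j\pi/k)}.$$

For $\alpha=\alpha_0$ the weights sum to one by (4). All the angles lie in $[\alpha_0,\pi-\alpha_0]$, so $a_j\ge\rho$. This is the first channel.

For $\alpha=\alpha_1$ the weights sum to $\kappa$. Giving the remaining probability to amplitude zero defines the second channel.

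In both cases $w_ja_j^2=\kappa/(4k^2)$ for $0\le j<k$, so the information function is
$$\frac\kappa{4k^2}\sum_{m\ge0}\Big(\frac{u^2}4\Big)^m\ \sum_{j=0}^{k-1}\sin^{2m}(\alpha+j\pi/k).$$
The function $\sin^{2m}z$ is a linear combination of $e^{2ilz}$ with $|l|\le m$. Summing over $j$ removes all terms with $0<|l|<k$. Hence, for $m<k$, the inner sum does not depend on $\alpha$. For $m\ge k$ it lies in $[0,k]$. Therefore
$$\|I-I'\|_\infty\le\frac\kappa{4k^2}\cdot k\cdot\frac43\,4^{-k}\le\frac43k\rho^24^{-k}.\qquad∎$$

Next we relate noisy labels to white noise. For a finite $\Theta_0$, let $e=(e_1,\dots,e_d)$ be an orthonormal basis of the span of $\{f_\theta:\theta\in\Theta_0\}$. These functions are bounded. Put $m_\theta=\langle f_\theta,e\rangle$.

On $\Theta_0$, the vector $V=W(e)\sim\mathcal N(m_\theta,\mathrm{Id}/t)$ is sufficient for $\mathsf G_t$. For $\ell$ independent copies, the average of these vectors is sufficient, and it has the law of $V$ in $\mathsf G_{\ell t}$.

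**Lemma B.1.** *Let $\rho=\sqrt{t/N}$, and take $N$ i.i.d. pairs with $X_i\sim Q$ and signs $Y_i$ of conditional mean $\rho f_\theta(X_i)$. For every $\theta\in\Theta_0$, the vector $V_N=(N\rho)^{-1}\sum_iY_ie(X_i)$ converges in law to $V$ as $N\to\infty$.*

*Proof.* Its mean is $m_\theta$ and its covariance is $(\mathrm{Id}-\rho^2m_\theta m_\theta^{\mathsf T})/t$. The summands are uniformly $O(N^{-1/2})$, so Lindeberg's theorem applies. ∎

*Proof of Theorem 4.3.* Fix a prior with support $\Theta_0$. Put $t_1=50t$ and $k=\lceil\log_2(128t_1)\rceil$.

By Lemma 3.2(a) and sufficiency, a rule based on the vector $V$ of $\mathsf G_{t_1}$ selects a compatible set that misses $\theta$ with probability at most $e^{-50/8}<1/500$. This rule is a Borel map from $\mathbb R^d$ to the simplex of distributions on the compatible subsets of $\Theta_0$. It can be approximated by continuous maps into the simplex, in $L_1$ of the marginal law of $V$.

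By Lemma B.1, for all large $N$ some rule based on $V_N$, with $\rho=\sqrt{t_1/N}$, misses $\theta$ with probability at most $1/250$. Fix such an $N$, large enough for Lemma 4.2 to apply.

Consider $N$ uses of the first channel. Multiplying each label by an independent sign of mean $\rho/a_j$ produces the data of Lemma B.1. By Lemma 3.2(b), the pair law of this experiment gives mass at most $1/125$ to incompatible pairs.

Let $\mathsf E'$ consist of $N$ uses of the second channel. By Lemmas 4.1 and 4.2, and since $k\le2^{k-1}$, its pair law gives incompatible pairs mass at most
$$\frac1{125}+\frac23kt_14^{-k}\le\frac1{125}+\frac{t_12^{-k}}3\le\frac1{125}+\frac1{384}<\frac1{90}.$$

It remains to simulate $\mathsf E'$ from $\mathsf B_n$. First draw the $N$ channel indices. A use with amplitude zero needs no data. For a use with amplitude $a_j>0$, take a fresh labeled example and multiply its label by an independent sign of mean $a_j$.

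The expected number of examples needed is at most $4k^2t_1$. Since $n\ge4000k^2t=80k^2t_1$, they run out with probability at most $1/20$. Lemma 3.3 now applies. ∎

## Appendix C: Proofs of Theorem 5.1 and Theorem 5.2

Throughout, $\Theta_0$ is finite and $V$ is the vector of Appendix B. The first lemma is a linear form of the less noisy comparison.

**Lemma C.1.** *Consider either of the following pairs of experiments.*

*(a) The source is $\mathsf B_n$ with $|f_\theta|\le b<1$. The target is the vector $V$ of $\mathsf G_{n/(1-b^2)}$.*

*(b) The source consists of $N$ labeled examples with conditional mean $\rho f_\theta$, where $0<\rho^2\le1/2$. The target consists of $N$ independent slots, each holding an ordinary labeled example with probability $2\rho^2$ and empty otherwise.*

*There is a linear map $T$ from bounded source statistics to target statistics such that $T1=1$ and $\mathbb E_\theta(T\phi)^2\le\mathbb E_\theta\phi^2$ for all $\theta\in\Theta_0$.*

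*Proof.* Begin with one observation, and write $\phi(x,y)=\phi_0(x)+y\phi_1(x)$.

In case (a), take white noise of variance $1-b^2$ and set $T\phi=\int\phi_0\,dQ+W(\phi_1)$. This preserves the mean, and
$$\operatorname{Var}T\phi=(1-b^2)\|\phi_1\|^2\le\mathbb E\operatorname{Var}(\phi\mid X)\le\operatorname{Var}\phi.$$

In case (b), set $T\phi=\int\phi_0\,dQ+\mathbf 1\{\text{slot filled}\}\,Y\phi_1(X)/(2\rho)$. This also preserves the mean, and
$$\operatorname{Var}T\phi\le\tfrac12\|\phi_1\|^2\le(1-\rho^2)\|\phi_1\|^2\le\operatorname{Var}\phi.$$

Thus $T$ is an $L_2$ contraction under each $\theta$. So are its tensor powers, defined on finite sums of products of bounded functions. They extend by continuity in $L_2$ of the sum of the finitely many laws. In case (a), finally take the conditional expectation given the sufficient statistic $V$. ∎

The next lemma transfers a real-valued decision for all target intervals at once.

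**Lemma C.2.** *Let the source and target be either*

*(a) $\mathsf B_n$ and $\mathsf G_{3n/(1-b^2)}$, where $|f_\theta|\le b<1$, in which case put $\eta=0$; or*

*(b) $\mathsf G_t$ and $\mathsf B_n$, in which case put $\eta=6t/n$.*

*For every randomized source statistic $Z$ with finitely many real values, there is a randomized target statistic $Z'$ such that*
$$\mathbb P_\theta(Z'\notin J)\le K_0\,\mathbb P_\theta(Z\notin J)+\eta$$
*for all $\theta\in\Theta_0$ and all closed intervals $J$. Here $K_0$ is an absolute constant.*

*Proof.* Let $z_1<\dots<z_M$ be the values of $Z$. Let $\phi_j$ be the conditional probability of $Z=z_j$, given the data in case (a) and given $V$ in case (b). For a block $D$ of consecutive indices, write $\phi_D=\sum_{j\in D}\phi_j\in[0,1]$ and $p_\theta(D)=\mathbb E_\theta\phi_D$. Let $U$ be the smoothing operator of Theorem E.2.

In case (a), put $\zeta_j=UT\phi_j$. Then
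$$\mathbb E_\theta\Big|\sum_{j\in D}\zeta_j\Big|^4\le\big(\mathbb E_\theta(T\phi_D)^2\big)^2\le p_\theta(D)^2 .$$

In case (b), $U\phi_D$ is bounded and continuous. Its second moment in $\mathsf G_{3t}$ is at most $(\mathbb E_\theta\phi_D^{4/3})^{3/2}\le p_\theta(D)^{3/2}$, and it vanishes identically if $p_\theta(D)=0$. Apply Lemma B.1 with $\rho^2=3t/N$, and put $\zeta_j=T[(U\phi_j)(V_N)]$. There are finitely many $D$ and $\theta$, so for large $N$,
$$\mathbb E_\theta\Big|\sum_{j\in D}\zeta_j\Big|^2\le2p_\theta(D)^{3/2}.$$
The expected number of filled slots is $6t$. Hence the $\zeta_j$ can be computed from $\mathsf B_n$, except with probability $\eta$.

In both cases $\sum_j\zeta_j=1$. Let $Z'=z_j$ for the first $j$ with $\zeta_1+\dots+\zeta_j\ge1/2$.

If $Z'$ lies below $J$, then some partial sum over the indices with $z_j$ below $J$ is at least $1/2$. If $Z'$ lies above $J$, then the sum over all indices with $z_j$ above $J$ exceeds $1/2$. Theorem E.3 bounds the first probability, and Markov's inequality the second, by an absolute constant times $\mathbb P_\theta(Z\notin J)$. ∎

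Both remaining proofs start in the same way. Fix a prior and apply Lemma 3.2(a) to $\ell$ copies of the source. Let $\hat\theta$ minimize $r$ over $S$, choosing any point of $\Theta_0$ if $S$ is empty, and put $R=r(\hat\theta)$. Then, with probability at least $1-e^{-\ell/8}$,
$$\Delta(\theta,\hat\theta)\le R\le r(\theta). \tag{5}$$

*Proof of Theorem 5.1.* Let $G$ be a standard Gaussian vector in the span of $\{h_\theta:\theta\in\Theta_0\}$, independent of everything else, and put $g(\theta)=\langle G,h_\theta\rangle$. For $\tau>0$, define $Z_\pm=g(\hat\theta)\pm\tau R$ and
$$J_+(\theta)=[g(\theta),\,g(\theta)+2\tau r(\theta)],\qquad J_-(\theta)=[g(\theta)-2\tau r(\theta),\,g(\theta)].$$
If (5) holds and $|g(\hat\theta)-g(\theta)|\le\tau R$, then $Z_\pm\in J_\pm(\theta)$. By Chebyshev's inequality, each inclusion fails with probability at most $\delta=e^{-\ell/8}+\tau^{-2}$, on average over $G$ and the prior.

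For each fixed $G$, Lemma C.2 gives target statistics $Z'_\pm$. Let $(\theta,\theta')$ have the pair law of the target, which does not depend on $G$, and put $r_{\min}=\min\{r(\theta),r(\theta')\}$.

Suppose that $Z'_\pm\in J_\pm(\theta)\cap J_\pm(\theta')$. Then $g(\theta)$ and $g(\theta')$ lie in $[Z'_-,Z'_+]$, an interval of length at most $4\tau r_{\min}$. A union bound for each $G$, followed by averaging, gives
$$\mathbb P\big(|g(\theta)-g(\theta')|>4\tau r_{\min}\big)\le4K_0\delta+4\eta .$$
Given a pair with $\Delta(\theta,\theta')>8\tau r_{\min}$, this event has probability at least $2\Phi(-1/2)>1/2$ over $G$. Hence $8\tau r$-incompatible pairs have mass at most $8K_0\delta+8\eta$.

Choose absolute constants $\ell$ and $\tau$ with $8K_0\delta\le1/180$. In part (a), $\eta=6\ell t/n$, so $8\eta\le1/180$ for $n\ge8640\,\ell t$. In part (b), $\eta=0$ and the target is $\mathsf G_{3\ell n/(1-b^2)}$. In both cases Lemma 3.3, with $\mathsf E'=\mathsf E$, shows that $16\tau r$ is attainable. Larger values of $t$ are handled by adding noise. ∎

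*Proof of Theorem 5.2.* Take $\ell=\lceil8p\log(1/\varepsilon)\rceil$, so that (5) fails with probability at most $\varepsilon^p$. Let $\nu$ be the posterior in $\mathsf G_t$, where $t=\ell n/(1-b^2)$. Superscripts indicate the experiment.

Let $A_0,A_1\subseteq\Theta_0$ be disjoint, and let $\psi\in\{0,1\}$ be a test in $\mathsf B_{\ell n}$. Let $\phi$ be its conditional mean given the data. For all real $y$,
$$\nu(A_0)\nu(A_1)\le\nu(A_0)y^2+\nu(A_1)(1-y)^2.$$
Taking $y=T\phi$ and using Lemma C.1(a), we obtain
$$\mathbb P^{\mathsf G}(\theta\in A_0,\theta'\in A_1)\le\mathbb P^{\mathsf B}(\theta\in A_0,\psi=1)+\mathbb P^{\mathsf B}(\theta\in A_1,\psi=0). \tag{6}$$

Fix $u\ge\varepsilon$, numbers $0<s\le s'<1$, and a point at which all the functions $h_\theta$ are evaluated. Take
$$A_0=\{\theta:r(\theta)\le u,\ h_\theta<s\},\qquad A_1=\{\theta:h_\theta>s'\}.$$
Let $\psi=0$ exactly when $R\le u$ and $h_{\hat\theta}<(s+s')/2$. Under (5), either error in (6) implies that $R\le u$ and that $s,s'$ both lie strictly between $h_\theta$ and $2h_{\hat\theta}-h_\theta$.

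Let $\lambda_p$ be the measure on $\{s\le s'\}$ with density $p(p-1)(s'-s)^{p-2}$ if $p>1$. For $p=1$, let it be the image of Lebesgue measure under $s\mapsto(s,s)$. In both cases $\lambda_p\{a<s\le s'<c\}=(c-a)^p$.

Integrate (6) against $\lambda_p$ on $\{0<s\le s'<1\}$ and against $\mu$. Add the same inequality for the functions $1-h_\theta$. Using (5), we get
$$\mathbb E^{\mathsf G}\big[\mathbf 1\{r(\theta)\le u\}\Delta(\theta,\theta')^p\big]\le2\varepsilon^p+2^{p+1}\,\mathbb E^{\mathsf B}\big[\mathbf 1\{R\le u\}R^p\big].$$
Integrating against $pu^{-p-1}du$ on $[\varepsilon,\infty)$ gives
$$\mathbb E^{\mathsf G}\big(\Delta(\theta,\theta')/r(\theta)\big)^p\le2+2^{p+1}\le6^p.$$
By Markov's inequality and the symmetry of the pair law, $1080r$-incompatible pairs have mass at most $1/90$. Lemma 3.3 completes the proof. ∎

## Appendix D: Proofs of Theorem 6.1 and the Propositions

*Proof of Theorem 6.1.* Put $\ell=\lfloor n/n_0\rfloor$. If $e^{-\ell/32}>1-\gamma$, the size bound is void, and we return $\Theta$ with probability $\gamma$ and the empty set otherwise.

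In the remaining case, take $\ell$ disjoint blocks of $n_0$ labeled examples. To each block apply the region for $\mathsf B_{n_0}$, with $Q=Q_N$, given by Theorem 4.3 or Theorem 5.1.

Condition on the earlier blocks. A sample of $n_0$ indices drawn with replacement from the whole pool contains a repeated or previously used index with probability at most $n_0n/N\le1/8$. Given that it does not, it has the law of the next block's indices. Hence each block yields a region with $\theta^*\in C\subseteq B(\theta^*,\bar r(\theta^*))$, with conditional probability at least $5/8$.

Let $\widetilde C$ consist of the models that lie in more than half of these regions. By the Azuma–Hoeffding inequality, more than half of the blocks succeed with probability at least $1-e^{-\ell/32}$. On that event, $\theta^*\in\widetilde C\subseteq B(\theta^*,\bar r(\theta^*))$.

The number $c(\theta)=\mathbb P_\theta(\theta\in\widetilde C)\ge\gamma$ is determined by the pool and the candidate $\theta$. With an independent uniform variable $\upsilon$ on $[0,1]$, put
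$$\widehat\Theta=\{\theta\in\widetilde C:\ \upsilon\,c(\theta)\le\gamma\}.$$
This region has coverage exactly $\gamma$ and is contained in $\widetilde C$. ∎

*Proof of Proposition 6.2.* In white noise we observe $V_i=\theta_i/\sqrt N+\xi_i/\sqrt t$. The statistic $t\|V\|^2$ has mean $N$ at zero and mean $N+t$ elsewhere. Its variance is at most $2N+4t$.

Return $\{0\}$ if it is below $N+t/2$, and the whole class otherwise. The error probability is at most $8N/t^2+16/t<1/4$. This attains $r(0)=0$, with $r=2$ elsewhere.

With one label per input, the labels are independent fair signs both under $\theta=0$ and under a uniformly random sign vector $\theta$. Under the latter, a valid region contains a nonzero model with probability at least $\gamma$. The same therefore holds under the former. ∎

*Proof of Proposition 2.2.* Let $Q$ be uniform on $M$ points and let $\Theta=\{-1,1\}^M$. With $V_i=\theta_i/\sqrt M+\xi_i/\sqrt t$, consider
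$$A=M^{-1/2}\sum_i\theta_i\operatorname{sign}V_i .$$
As $M\to\infty$, its law in $\mathsf G_t$, which is the same for all $\theta$, tends to $\mathcal N(\sqrt{2t/\pi},1)$.

Now let $\theta$ be uniform and let $V$ be simulated from $\mathsf B_n$, with the convention $\operatorname{sign}0=1$. Given the data and the simulation, at least $M-n$ coordinates of $\theta$ are independent fair signs. Hence the law of $A$ tends to $\mathcal N(0,1)$, uniformly over simulations. Comparing the probabilities of $\{A>\sqrt{t/(2\pi)}\}$, averaged over $\theta$, proves the claim. ∎

## Appendix E: Classical Results Used in the Proofs

**Theorem E.1** (Wald–Le Cam minimax theorem; see [18]). *Consider a dominated experiment, a compact metric decision space, and a bounded loss that is lower semicontinuous in the decision. Some randomized rule has maximal risk equal to the supremum of the Bayes risks over finitely supported priors.*

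**Theorem E.2** (Gaussian hypercontractivity [16]). *Let $(U\phi)(v)=\mathbb E\,\phi(v+\sqrt{2/(3t)}\,\xi)$, where $\xi$ is standard normal in $\mathbb R^d$. For every $m\in\mathbb R^d$, the operator $U$ is a contraction from $L_p(\mathcal N(m,\mathrm{Id}/t))$ to $L_q(\mathcal N(m,\mathrm{Id}/(3t)))$, both for $(p,q)=(2,4)$ and for $(p,q)=(4/3,2)$.*

**Theorem E.3** (maximal inequality [6, Theorem 12.2]). *Let $q>0$, $\beta>1$ and $u_j\ge0$. Suppose that random variables $\zeta_1,\dots,\zeta_M$ satisfy $\mathbb E|\sum_{j\in D}\zeta_j|^q\le(\sum_{j\in D}u_j)^\beta$ for every block $D$ of consecutive indices. Then, for all $y>0$,*
$$\mathbb P\Big(\max_k\Big|\sum_{j\le k}\zeta_j\Big|\ge y\Big)\le K_{q,\beta}\,y^{-q}\Big(\sum_ju_j\Big)^\beta,$$
*where $K_{q,\beta}$ depends only on $q$ and $\beta$.*
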